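\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\zerobf}{\mathbf{0}}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The price of monotonicity in throughput-optimal\\ distributed routing with finite buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone distributed routing is known to achieve maximal throughput in single-commodity dynamical flow networks with arbitrarily small buffers, by means of flow functions of unbounded slope. This paper determines the order of the gain (the normalized Lipschitz constant) that monotone policies need when each inflow is known only at its own origin, which may turn flow away. Gain $n$ suffices on every network with $n$ nodes. Conversely, on some acyclic bounded-degree networks whose routes have two links, every monotone distributed policy needs gain $\Omega(n)$. This holds even if the policy is designed for the network and serves only inflows that leave a constant slack on every cut. On the same networks, a non-monotone distributed policy of gain $2$ achieves full throughput for all strictly feasible inflows, from all small positive initial states. In a variant with buffers at the nodes and flows depending on their two end buffers, link failures can hold every monotone policy of gain $K$ to an $O(K/n)$ fraction of the remaining capacity, and this is tight for $K\le n$. The lower bounds follow from a Ramsey-type theorem for monotone maps on the edges of an expander.
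\end{abstract}

\section{Introduction}

Controllers for transportation and communication networks work with local measurements and limited storage, and they cannot react arbitrarily sharply to what they measure. Monotonicity has become a central design principle for such controllers, because it yields stability guarantees that scale to large networks \cite{CLS,LCS,Como}.

Como, Lovisari, and Savla \cite{CLS} proved that the first two limitations cost no throughput. Under their monotone distributed routing policies, no buffer overflows as long as the inflows satisfy all cut constraints strictly, however small the buffers are. These policies do not respect the third limitation. A full link must discharge at capacity and must receive nothing, so the flow functions have unbounded slope near the state in which a link and its downstream links are all full.

We ask how far this result can be extended to policies of bounded slope, or \emph{gain}. Each inflow is known only at its own origin, and origins may turn flow away. We show that the worst-case gain needed by a monotone policy on $n$ nodes is $\Theta(n)$. The lower bound is the main result. It holds on acyclic bounded-degree networks with unit capacities, unit buffers, and routes of two links. The designer may know the network and choose a different function for every link. If the gain is below a constant times $n$, some constant inflow with slack $1/5$ on every cut still causes overflow or throughput loss from every initial state.

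The obstruction comes from monotonicity. On the same networks, a non-monotone policy with the same information and gain $2$ achieves full throughput for every strictly feasible inflow, provided that the initial densities are small and positive. We also consider buffers at the nodes, with each flow depending on its two end buffers. There, link failures can reduce the throughput of any monotone policy of gain $K$ to an $O(K/n)$ fraction of the remaining min-cut capacity.

The proofs of the lower bounds rest on one combinatorial statement (Theorem~\ref{th:climb}). Suppose that each direction of each edge of a graph carries a nondecreasing map of the integers, and that crossing an edge and returning always gains at least one. On suitable bounded-degree graphs with $N$ vertices, some \emph{simple} path then gains $\Omega(N)$. This is in the spirit of the linear size-Ramsey bound for paths \cite{Beck,AC}. The additional difficulty is that a single edge may erase everything gained before it. We use the expander estimates of \cite{AC}, Landau's argument for kings in tournaments \cite{Landau}, and majority tournaments as in \cite{CKLS}.

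Our monotone upper bounds are versions of back-pressure \cite{TE,AL}, analyzed with the height argument of push--relabel \cite{GT}; we claim no new idea for them. Trade-offs between buffer size and throughput for policies of this kind appear in \cite{GLS,LMS}, and the growth of back-pressure queues along a chain is studied in \cite{Stolyar}. The chain example does not apply to policies designed for the network: Sec.~\ref{sec:example} gives a monotone policy of gain $3$ for it. The buffer lower bounds of \cite{PR,MPR} cover broad classes of algorithms, but use adversarial time-varying injections. The resilience limits of \cite{PartII} concern policies that cannot propagate congestion upstream. We know of no earlier lower bound that grows with the network size and covers all monotone distributed policies under constant inflows. Our non-monotone policy splits flow proportionally, like the linear rule for ant trails in \cite{ants}, and its analysis uses the classical Lyapunov function of Lotka--Volterra systems \cite{HS}.

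Sec.~\ref{sec:example} presents the example and Sec.~\ref{sec:model} the model. The results are stated in Sec.~\ref{sec:results} and proved in Sec.~\ref{sec:proofs}. Sec.~\ref{sec:conclusion} lists open questions.

As for notation, $x^+=\max\{x,0\}$, and vector inequalities are entrywise. Networks are directed and have nodes and links. Graphs are simple and undirected and have vertices and edges. A path never repeats a vertex.

\section{A motivating example}\label{sec:example}

A \emph{two-layer network} has three kinds of nodes: origins, junctions, and destinations. Its links are \emph{feeders}, from origins to junctions, and \emph{exits}, from junctions to destinations. Every junction has exactly one exit. All flow capacities and buffer capacities equal $1$.

A graph $H$ defines a two-layer network $\G(H)$. Each vertex $v$ is a junction with its own destination. It also has its own origin $o_v$, with a feeder to $v$. Each edge $\{u,v\}$ gives an origin $o_{uv}$, with feeders to $u$ and to $v$.

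Take a path $(v_0,\dots,v_r)$ in $H$. Put inflow $1$ at the origin of each of its edges, and $3/4$ at $o_{v_r}$. To deliver everything in equilibrium, the origin of $\{v_{i-1},v_i\}$ must send at least $3/4$ to $v_{i-1}$. It cannot tell this from its own inflow, which would be the same for the reversed path.

Under linear back-pressure with slope $K$, such a split requires the two feeder densities to differ by at least $1/(2K)$. Moreover, of two feeders into one junction, the one carrying more flow has the higher density. The differences therefore add up along the path, which forces $K\ge r/2$.

A designer who knows $H$ can do much better when $H$ is a tree. Root it, and call a feeder \emph{downward} if it joins the origin of an edge to the child end of that edge. Put
\[
s_k(x)=\min\{1,(k-3x)^+\}.
\]
An exit with density $x$ discharges $\min\{1,3x\}$. A feeder with density $\alpha$ sends $\min\{3\alpha,s_k(x)\}$ into that exit, where $k=2$ for downward feeders and $k=3$ for the others. An origin offers its inflow first to its downward feeder, if it has one, and the remainder to its other feeder. A feeder with density $\alpha$ accepts up to $s_3(\alpha)$, and whatever is left is turned away.

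This policy is monotone and has gain $3$. It achieves full throughput for every feasible inflow on every tree (Remark~\ref{rem:tree}). Long paths alone thus give no lower bound, and we need graphs on which every design fails.

\section{Dynamical flow networks with bounded gain}\label{sec:model}

We use the framework of \cite{CLS}. In a network $\G=(\V,\E,C)$, each link $e$ has a finite flow capacity $C_e>0$, a finite buffer capacity $B_e>0$, and a density $\rho_e$. Let $\E_v^+$ be the set of links leaving node $v$, and $\E_e^+$ the set of links leaving the head of $e$. Destinations are the nodes with no outgoing links, and every node can reach one.

A fixed set of non-destination nodes, the origins, receive constant inflows $\lambda_o>0$ with sum $\Lambda$. A cut $\U$ is a nonempty set of non-destination nodes. Let $C_\U$ be the capacity of the links leaving $\U$, and $\lambda_\U$ the inflow at its origins. The \emph{slack} of $\lambda$ is $\min_\U\{C_\U-\lambda_\U\}$. We call $\lambda$ \emph{feasible} if its slack is nonnegative, and \emph{strictly feasible} if it is positive.

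Each origin $o$ has a virtual incoming link $e_o$, and each destination has a virtual outgoing link. Virtual links have no density. Let $\rho^e$ collect the densities of the real links in $\{e\}\cup\E_e^+$, and let $\R=\prod_{e\in\E}[0,B_e)$.

\begin{definition}\label{def:policy}
A \emph{distributed policy} is a family of nonnegative functions $f_{e\to j}(\rho^e)$, $j\in\E_e^+$, that are locally Lipschitz on $\R$. Their sums $\fout_e=\sum_jf_{e\to j}$ satisfy $\fout_e\le C_e$ for $e\in\E$, $\fout_e=0$ when $\rho_e=0$, and $\fout_{e_o}\le\lambda_o$. The functions of $e_o$ may depend on $\lambda_o$, and there is no other dependence on $\lambda$. The policy is \emph{monotone} if
\begin{enumerate}
\item $f_{e\to j}$ is nondecreasing in $\rho_k$ for all $k\ne j$, and
\item $\fout_e$ is nonincreasing in $\rho_k$ for all $k\in\E_e^+$.
\end{enumerate}
It is \emph{fully admitting} if $\fout_{e_o}\equiv\lambda_o$ for all origins $o$.
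\end{definition}

The functions may depend on the whole network in any way. With $\fin_e=\sum_if_{i\to e}$, the dynamics are
\begin{equation}\label{eq:dyn}
\dot\rho_e=\fin_e(\rho)-\fout_e(\rho),\qquad e\in\E.
\end{equation}
For an initial state $\rho^\circ\in\R$, let $\kappa(\rho^\circ)$ be the first time at which a buffer fills. Let $\Phi(\rho)$ be the total flow into the destinations. If $\kappa(\rho^\circ)=\infty$, the \emph{throughput} is
\[
\mu(\rho^\circ)=\liminf_{t\to\infty}\frac1t\int_0^t\Phi(\rho(s))\,ds .
\]

\begin{definition}
The \emph{gain} of a policy is the least $K\in[0,\infty]$ such that, almost everywhere and for all $e,j,k$,
\begin{equation}\label{eq:gain}
\left|\frac{\partial f_{e\to j}}{\partial\rho_k}\right|\le K\,\frac{C_e}{B_k}.
\end{equation}
At an origin we put $C_{e_o}=\sum_{j\in\E_o^+}C_j$ and require \eqref{eq:gain} for all $\lambda_o\le C_{e_o}$. The \emph{backward gain} is defined by requiring \eqref{eq:gain} only for $e\in\E$ and $k\in\E_e^+$. A policy is \emph{regular} if its gain is finite and its continuous extension to the closure $\overline\R$ satisfies $f_{e\to j}=0$ whenever $\rho_j=B_j$.
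\end{definition}

Under a regular policy, $\dot\rho_j$ is at most a constant times $B_j-\rho_j$. Hence $\overline\R$ is invariant and $\kappa\equiv\infty$ on $\R$.

\begin{remark}
The policies of \cite{CLS} are fully admitting, and with finite buffers their backward gain is infinite. Indeed, fix the densities downstream of a link $e$ at distance $\varepsilon$ from full. For $\rho_e$ close enough to $B_e$, the outflow of $e$ exceeds $C_e/2$, and raising the downstream densities by $\varepsilon$ brings it to zero. Lipschitz continuity in \cite[Def.~1]{CLS} is therefore to be read locally. In contrast, the backward gain of the cell transmission model \cite{Daganzo} on a homogeneous road is the congestion wave speed times the jam density, divided by the capacity. It does not grow with the number of cells.
\end{remark}

\section{Main results}\label{sec:results}

Our first result determines the worst-case gain of monotone routing up to a constant factor.

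\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For infinitely many $n$, there is a two-layer network with $n$ nodes and degrees at most $267$ with this property. For every monotone distributed policy of backward gain less than $cn$, there is an inflow vector of slack at least $1/5$ such that, for every $\rho^\circ\in\R$,
\[
\kappa(\rho^\circ)<\infty\quad\text{or}\quad\mu(\rho^\circ)\le\Lambda-1/12 .
\]
If the policy is fully admitting, then $\kappa(\rho^\circ)\le12|\E|$.
\item[(ii)] Every network with $n$ nodes has a regular monotone distributed policy of gain at most $n$ such that $\mu(\rho^\circ)=\Lambda$ for every feasible $\lambda$ and every $\rho^\circ\in\R$. For such $\lambda$ and $\rho^\circ=\zerobf$, no flow is ever turned away.
\end{enumerate}
\end{theorem}

Part (i) restricts only how sharply a feeder responds to the exit in front of it. The origins may split their inflow as sharply as they like, and a link may respond arbitrarily sharply to its own density.

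\subsection{Constant gain without monotonicity}

The networks of Theorem~\ref{th:main}(i) can be operated at constant gain if monotonicity is dropped.

\begin{proposition}\label{prop:nonmono}
Every two-layer network has a regular distributed policy of gain at most $2$ with the following property. Let $\lambda$ be strictly feasible. Suppose that initially all exit densities are at most $1/2$, and that the densities of the feeders into each junction are positive and sum to at most $1/4$. Then, after a finite time, every origin admits its entire inflow. In particular, $\mu(\rho^\circ)=\Lambda$.
\end{proposition}

The constant $2$ is the best possible for regular policies. With one feeder and one exit of density $x$, the inflow of the exit is at most $K(1-x)$ and its outflow is at most $Kx$. Hence $2\mu\le K$, while $\Lambda$ may be arbitrarily close to $1$.

The proposition restricts the initial state and lets the origins turn flow away for a while. Theorem~\ref{th:main}(i) grants monotone policies both concessions.

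\subsection{Link failures with buffers at the nodes}

The loss in Theorem~\ref{th:main}(i) is additive. In the node-based model usual for back-pressure, the same obstruction can cost almost all of the throughput.

Given a graph $H$ on $N$ vertices, place at each vertex $v$ a buffer with content $x_v\in[0,1]$. Add a saturated origin $o$ and a destination $d$, with $x_o\equiv1$ and $x_d\equiv0$. Take links of unit capacity in both directions of every edge, together with all the links $(o,v)$ and $(v,d)$.

A \emph{monotone node policy of gain at most $K$} assigns to each link $(u,v)$ a flow $f_{uv}(x_u,x_v)\in[0,1]$. This flow is nondecreasing in $x_u$, nonincreasing in $x_v$, $K$-Lipschitz in each variable, and zero if $x_u=0$ or $x_v=1$. The contents evolve by mass conservation. A failed link is deleted, and the surviving links keep their functions.

\begin{proposition}\label{prop:fail}
There is an absolute constant $c'$ for which the following hold.
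\begin{enumerate}
\item[(i)] For infinitely many $N$, there is a graph $H$ on $N$ vertices with degrees at most $265$ with this property. For every monotone node policy of gain at most $K$, some set of failures leaves min-cut capacity $1$, but throughput at most $c'K/N$ from every initial state.
\item[(ii)] For every graph $H$, set of failures, and initial state, the policy $f_{uv}=\min\{1,K(x_u-x_v)^+\}$ has throughput at least $\min\{1,K/(N+1)\}$ times the remaining min-cut capacity.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

We first prove the combinatorial theorem, which involves no dynamics. We then record two comparison properties of monotone policies and derive the results of Sec.~\ref{sec:results}.

\subsection{A climbing principle for monotone maps}

A \emph{ratchet} on a graph $H$ assigns to each ordered pair of adjacent vertices a nondecreasing map $\varphi_{uv}$ from $\{0,1,\dots,\infty\}$ to itself, such that
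\begin{equation}\label{eq:ratchet}
\varphi_{vu}(\varphi_{uv}(k))\ge k+1\qquad\text{for all }k.
\end{equation}
For a walk $P=(v_0,\dots,v_r)$, put $\varphi_P=\varphi_{v_{r-1}v_r}\circ\dots\circ\varphi_{v_0v_1}$, and call $\varphi_P(0)$ the \emph{height} of $P$. The \emph{climbing number} $\cl(H)$ is the largest integer $k$ such that every ratchet on $H$ has a path of height at least $k$. The maps $k\mapsto k+1$ show that $\cl(H)<|V(H)|$.

\begin{theorem}\label{th:climb}
There are $c_0>0$ and arbitrarily large graphs $H$ with degrees at most $265$ and $\cl(H)\ge c_0|V(H)|$.
\end{theorem}

We use the following result of Lubotzky, Phillips, and Sarnak \cite{LPS}. Let $p,q\equiv1\pmod4$ be primes, with $q$ sufficiently large. Then there is a $(p+1)$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices with girth at least $2\log_pq$ and second largest adjacency eigenvalue at most $2\sqrt p$.

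Let $\Gamma$ be this graph for $p=257$. Denote its vertex set by $X$, its order by $M$, and its degree by $\Delta=258$. Put
\[
g=\lceil\tfrac23\log_{257}M\rceil-1,\qquad L=2\lceil6\ln M\rceil+1 .
\]
The girth of $\Gamma$ exceeds $g$. Let $e(S)$ be the number of edges inside $S\subseteq X$. Since $2\sqrt{257}\le\Delta/8$, expanding the indicator of $S$ in eigenvectors gives
\begin{equation}\label{eq:mix}
2e(S)\le\Delta|S|\left(\frac18+\frac{7|S|}{8M}\right).
\end{equation}

For $F\subseteq X$, let $R(F)$ be the largest subset of $X\setminus F$ in which every vertex has at least $3\Delta/4$ neighbors. It is obtained by repeatedly deleting vertices that violate this condition, and it shrinks as $F$ grows. The next lemma is a standard pruning argument.

\begin{lemma}\label{lem:core}
If $|F|\le M/16$, then $|R(F)|\ge7M/8$, and any two vertices of $R(F)$ are joined within $R(F)$ by a path with at most $L$ vertices.
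\end{lemma}
\begin{proof}
Write $R=R(F)$. If $F$ is empty, then $R=X$. Otherwise, suppose that at least $|F|$ vertices of $X\setminus F$ are deleted. Let $S$ consist of $F$ and the first $|F|$ of them. Each of these has more than $\Delta/4$ neighbors that lie in $F$ or were deleted earlier, so $2e(S)>\Delta|S|/4$. As $|S|\le M/8$, this contradicts \eqref{eq:mix}. Hence $|R|\ge M-2|F|\ge7M/8$.

Let $S\subseteq R$ with $|S|\le M/2$. By \eqref{eq:mix}, at least $(3/4-9/16)\Delta|S|$ edges join $S$ to $R\setminus S$. Thus $S$ has at least $3|S|/16$ neighbors in $R\setminus S$. Since $6\ln(19/16)>1$, every ball of radius $\lceil6\ln M\rceil$ in $\Gamma[R]$ has more than $M/2$ vertices. Any two such balls intersect.
\end{proof}

The second lemma shows that short paths raise any labeling at a constant average rate.

\begin{lemma}\label{lem:raise}
Fix a ratchet on $\Gamma$, a nonempty set $R=R(F)$, and labels $\eta:R\to\mathbb Z_+$. There are integer labels $\eta'\ge\eta$ with
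\[
\sum\nolimits_{v\in R}(\eta'(v)-\eta(v))\ge g|R|/3
\]
and the following property. Every $v\in R$ is the end of a path $\pi(v)$ in $\Gamma[R]$ with at most $g$ edges, whose first vertex $z$ satisfies $\varphi_{\pi(v)}(\eta(z))\ge\eta'(v)$.
\end{lemma}
\begin{proof}
Start with $\eta'=\eta$ and $\pi(v)=(v)$. We perform $g$ steps, each preserving the last inequality of the statement.

In a step, mark the last edge of each nontrivial walk $\pi(v)$. At least $(3\Delta/8-1)|R|\ge\Delta|R|/3$ edges of $\Gamma[R]$ are unmarked. If $\varphi_{uv}(\eta'(u))\le\eta'(v)$, then monotonicity and \eqref{eq:ratchet} give $\varphi_{vu}(\eta'(v))\ge\eta'(u)+1$. So each unmarked edge has an orientation $(u,v)$ with
\[
\varphi_{uv}(\eta'(u))\ge\eta'(v)+1 .
\]
At least $|R|/3$ vertices $v$ are heads of such edges. Choose one edge $(u,v)$ for each of them. Simultaneously for all these $v$, increase $\eta'(v)$ by one and replace $\pi(v)$ by the old $\pi(u)$ followed by $v$.

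The added edge was unmarked, so no walk ever uses the same edge twice in a row. Such a walk is a path if it has at most $g$ edges, because the girth exceeds $g$.
\end{proof}

The third lemma, a robust form of Landau's argument, will let us continue nearly all paths from a single one.

\begin{lemma}\label{lem:king}
Let $v^*$ have maximum out-degree in a tournament, and let $b\ge1$. For all but at most $2b$ vertices $z\ne v^*$, either $v^*\to z$, or more than $b$ vertices $w$ satisfy $v^*\to w\to z$.
\end{lemma}
\begin{proof}
Let $Z\ne\emptyset$ be the set of exceptions, and $k$ the out-degree of $v^*$. Each $z\in Z$ has arcs to $v^*$ and to at least $k-b$ out-neighbors of $v^*$, none of which lies in $Z$. Some $z\in Z$ also has at least $(|Z|-1)/2$ out-neighbors in $Z$. Hence $1+k-b+(|Z|-1)/2\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:climb}]
Let $H$ have vertex set $X\times\{0,\dots,7\}$. Put a copy of $\Gamma$ on each layer $X\times\{j\}$, and join $(v,0)$ to $(v,j)$ for $j=1,\dots,7$. We identify $X$ with layer $0$, call the other layers \emph{side layers}, and say that $(v,j)$ lies \emph{over} $v$. Fix a ratchet on $H$ and put $\ell=2L+g+2$.

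We maintain a set $F\subseteq X$ and labels $\eta:X\to\mathbb Z_+$. A vertex of $H$ is \emph{fresh} if it lies over $X\setminus F$. The invariant is the following.

\smallskip
$(*)$ Each $v\in R(F)$ is the end of a path $P(v)$ in $H$ of height at least $\eta(v)$. This path has at most $\ell$ fresh vertices, and they meet at most two side layers.
\smallskip

Initially $F=\emptyset$, $\eta=0$, and $P(v)=(v)$. Suppose that $(*)$ holds and that $|F|+5\ell\le M/16$. We describe a round that preserves $(*)$, adds at most $5\ell$ vertices to $F$, and increases $\sum_X\eta$ by at least $gM/4$.

\emph{1) A tournament.} Let $R=R(F)$. For each pair $\{u,v\}\subseteq R$, fix a path between them as in Lemma~\ref{lem:core}. The \emph{route} from $u$ to $v$ in side layer $j$ goes from $u$ to $(u,j)$, follows the copy of this path to $(v,j)$, and ends at $v$. Call this route $Q$ \emph{good} if $\varphi_Q(\eta(u))\ge\eta(v)$.

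By \eqref{eq:ratchet} and induction on the length, the reverse $\overline Q$ of $Q$ satisfies $\varphi_{\overline Q}(\varphi_Q(k))\ge k$. So if $Q$ is not good, then $\overline Q$ is. One of the two directions is therefore good in at least four of the seven side layers. Orienting each pair in such a direction gives a tournament on $R$.

\emph{2) New labels.} Apply Lemma~\ref{lem:king} with $b=2\ell$, obtaining $v^*$ and an exceptional set $Z$. Form $F'$ by adding to $F$ the set $Z$ and all vertices over which $P(v^*)$ passes. Then $|F'|\le|F|+5\ell$. Let $R'=R(F')\subseteq R$. Apply Lemma~\ref{lem:raise} to $R'$ in layer $0$, and put $\eta'=\eta$ outside $R'$. The sum of the labels grows by at least $g|R'|/3\ge gM/4$.

\emph{3) New paths.} Fix $v\in R'$, and let $z$ be the first vertex of $\pi(v)$. Then $z\notin Z\cup\{v^*\}$. If $v^*\to z$, select this arc. Otherwise, more than $2\ell$ vertices $w$ satisfy $v^*\to w\to z$. At most $\ell$ of them lie on $P(v^*)$, since they are fresh, and at most $g+1\le\ell$ lie on $\pi(v)$. Select the two arcs through a vertex $w$ that lies on neither.

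Each selected arc has good routes in at least four side layers. At most two side layers contain fresh vertices of $P(v^*)$. We can therefore realize the selected arcs by good routes in distinct layers that contain no such vertices.

Let $P'(v)$ be $P(v^*)$, followed by these routes, followed by $\pi(v)$. The interior vertices of the routes lie over $R$, so they are fresh and are not on $P(v^*)$. The path $\pi(v)$ avoids $F'$, and hence avoids $P(v^*)$. Together with the choice of $w$, this shows that $P'(v)$ is a path. Its height is at least $\eta(v^*)$ on reaching $v^*$, at least $\eta(z)$ on reaching $z$, and at least $\eta'(v)$ at its end.

With respect to $F'$, no vertex of $P(v^*)$ is fresh. The rest of $P'(v)$ has at most $2L+1+(g+1)=\ell$ vertices and meets at most two side layers. Thus $(*)$ holds for $F'$ and $\eta'$.

We can perform $\lfloor M/(80\ell)\rfloor$ rounds. A label never changes after its vertex leaves $R(F)$, so every final label is at most the height of some path. By averaging over $X$, some path has height at least
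\[
\frac g4\left\lfloor\frac M{80\ell}\right\rfloor .
\]
Both $g$ and $\ell$ are $\Theta(\log M)$, and $|V(H)|=8M$. The theorem follows.
\end{proof}

We will apply the theorem through the next lemma.

\begin{lemma}\label{lem:sets}
Let $\delta>0$, and let a set $S_{uv}\subseteq[0,1]^2$ be given for each ordered pair of adjacent vertices of $H$. Assume that
\begin{enumerate}
\item[(a)] if $(x,y)\in S_{uv}$ and $(y',x')\in S_{vu}$, then $x'\ge x+\delta$ or $y\ge y'+\delta$;
\item[(b)] for every path $(v_0,\dots,v_r)$ with $r\ge1$, there are $x_0,\dots,x_r$ with $(x_{i-1},x_i)\in S_{v_{i-1}v_i}$ for $i=1,\dots,r$.
\end{enumerate}
Then $\cl(H)\le1/\delta$.
\end{lemma}
\begin{proof}
With $\min\emptyset=\infty$, define the nondecreasing maps
\[
\varphi_{uv}(k)=\min\{\lfloor y/\delta\rfloor:(x,y)\in S_{uv},\ x\ge k\delta\}.
\]
Suppose that $\varphi_{uv}(k)=j<\infty$, attained at $(x,y)$. Any $(y',x')\in S_{vu}$ with $y'\ge j\delta$ has $y<y'+\delta$, so (a) gives $x'\ge(k+1)\delta$. Hence $\varphi_{vu}(j)\ge k+1$. Since also $\varphi_{vu}(\infty)=\infty$, these maps form a ratchet. For a path $P$ as in (b), induction gives $x_i\ge\delta\,\varphi_{(v_0,\dots,v_i)}(0)$. Thus $\varphi_P(0)\le1/\delta$.
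\end{proof}

\subsection{Comparison properties}

At an equilibrium, each link carries the flow $\fin_e=\fout_e$. An \emph{augmenting path} leads from an origin that turns flow away to a destination. It uses unsaturated links forwards and links with positive flow backwards. Part (i) of the next lemma is essentially contained in \cite{CLS}.

\begin{lemma}\label{lem:compare}
Let $f$ be a monotone distributed policy.
\begin{enumerate}
\item[(i)] The solution from $\zerobf$ is nondecreasing in time. Moreover, $\kappa(\rho^\circ)\le\kappa(\zerobf)$, and $\mu(\rho^\circ)\le\mu(\zerobf)$ if $\kappa(\rho^\circ)=\infty$.
\item[(ii)] Suppose that $f$ is regular, $\lambda$ is feasible, and no equilibrium in $\overline\R$ has an augmenting path. Then $\mu\equiv\Lambda$, and the solution from $\zerobf$ turns no flow away.
\end{enumerate}
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:dyn} for link $e$ is nondecreasing in $\rho_k$ for $k\ne e$. By Kamke's comparison theorem \cite{Smith}, solutions that are initially ordered remain ordered. In particular, the solution from $\zerobf$ lies below every other solution, including its own time shifts.

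The admitted rate $A(\rho)=\sum_o\fout_{e_o}$ is nonincreasing in $\rho$. Since the stored mass is bounded, $\Phi$ may be replaced by $A$ in the definition of $\mu$. This proves (i).

For (ii), suppose that an origin turns flow away at some equilibrium. Let $\U$ be the set of nodes reachable from it by the moves allowed in an augmenting path. By assumption $\U$ contains no destination, so it is a cut. The links leaving $\U$ are saturated and those entering it carry nothing. Thus $C_\U$ equals the flow admitted in $\U$, which is less than $\lambda_\U$. This contradicts feasibility, so $A=\Lambda$ at all equilibria.

The solution from the full state is nonincreasing, converges to an equilibrium, and lies above all other solutions. Hence $A\to\Lambda$ along every solution. Along the solution from $\zerobf$, $A$ is nonincreasing and at most $\Lambda$, so it equals $\Lambda$ throughout.
\end{proof}

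\begin{remark}\label{rem:tree}
Lemma~\ref{lem:compare}(ii) proves the claim about trees in Sec.~\ref{sec:example}. At an equilibrium, call a feeder of density $\alpha$ \emph{pressed} if its flow is $s_3(\alpha)$. A pressed unsaturated feeder has $\alpha>2/3$, so its flow is $s_k(x)<1$. The exit in front of it then has $x>1/3$, and $x>2/3$ if the feeder is not downward.

An augmenting path starts with a pressed feeder, into a junction $v$. If this feeder is not downward, then the downward feeder into $v$, if any, carries nothing. In either case the path can only move away from the root. It enters each later origin backwards along a non-downward feeder with positive flow, so the downward feeder by which it leaves is pressed. Every junction on the path therefore has $x>1/3$ and a saturated exit, and the path cannot reach a destination.
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}

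\emph{Part (i).} Take $\G(H)$, with $H$ as in Theorem~\ref{th:climb}. Its degrees are at most $267$, and it has $n=3|V(H)|+|E(H)|\le136|V(H)|$ nodes. Put $c=c_0/408$. For a monotone policy of backward gain less than $cn$, choose $K>0$ that bounds the backward gain and satisfies $3K<\cl(H)$.

\emph{1) The inflows.} For a path $P=(v_0,\dots,v_r)$ with $r\ge1$, let $\lambda^P$ equal $1$ at the origins of the edges of $P$, $3/4$ at $o_{v_r}$, and $1/(20n)$ at all other origins.

First ignore the inflows $1/(20n)$. Consider a cut $\U$, and let $W$ be its set of junctions. If $W$ is empty, each origin in $\U$ contributes at least $1/4$ to $C_\U-\lambda_\U$. Otherwise the exits contribute $|W|$, and each origin with a feeder leaving $\U$ contributes a nonnegative amount. The remaining origins in $\U$ have total inflow at most $|W|-1+3/4$, because $P$ has at most $|W|-1$ edges inside $W$. The ignored inflows sum to at most $1/20$, so $\lambda^P$ has slack at least $1/4-1/20=1/5$.

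\emph{2) Local states.} Fix an edge $\{u,v\}$ and give $o_{uv}$ inflow $1$. Let $a$ and $b$ be its feeders to $u$ and $v$, with densities $\alpha$ and $\beta$. Let $x$ and $y$ be the densities of the exits of $u$ and $v$. Say that $(\alpha,\beta,x,y)\in[0,1)^4$ \emph{leans to $u$} if
\begin{align*}
\fin_a(\alpha,\beta)&\ge2/3,&\fout_a(\alpha,x)&\ge2/3,\\
\fin_b(\alpha,\beta)&\le1/3,&\fout_b(\beta,y)&\le1/3 .
\end{align*}
Let $S_{uv}$ be the set of pairs $(x,y)$ that occur in such states. Define leaning to $v$, and the set $S_{vu}$ of pairs $(y,x)$, symmetrically. These sets do not depend on any other inflow.

We verify condition (a) of Lemma~\ref{lem:sets} with $\delta=1/(3K)$. Let $(\alpha,\beta,x,y)$ lean to $u$ and $(\alpha',\beta',x',y')$ lean to $v$. By Definition~\ref{def:policy}, $\fin_a$ is nondecreasing in $\beta$. It is nonincreasing in $\alpha$, because $\fin_a+\fin_b$ is nonincreasing and $\fin_b$ is nondecreasing in $\alpha$. As $\fin_a$ is smaller in the primed state, $\alpha'>\alpha$ or $\beta'<\beta$. In the first case,
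\[
\fout_a(\alpha,x')\le\fout_a(\alpha',x')\le\fout_a(\alpha,x)-1/3 .
\]
Since $\fout_a$ is nonincreasing and $K$-Lipschitz in its second argument, $x'\ge x+\delta$. In the second case,
\[
\fout_b(\beta',y)\le\fout_b(\beta,y)\le\fout_b(\beta',y')-1/3 ,
\]
and likewise $y\ge y'+\delta$.

Since $\cl(H)>1/\delta$, condition (b) must fail for some path $P=(v_0,\dots,v_r)$. Fix the inflow $\lambda^P$.

\emph{3) Loss of throughput.} We claim that the solution from $\zerobf$ satisfies
\begin{equation}\label{eq:loss}
\Phi(\rho(t))<\Lambda-1/12,\qquad0\le t<\kappa(\zerobf).
\end{equation}
Suppose that this fails at some time. At that time,
\begin{equation}\label{eq:deficit}
\sum_o(\lambda_o-\fout_{e_o})+\sum_{e\in\E}\dot\rho_e=\Lambda-\Phi\le\frac1{12},
\end{equation}
and all terms on the left are nonnegative by Lemma~\ref{lem:compare}(i).

Fix $i\in\{1,\dots,r\}$. Let $a$ and $b$ be the feeders from $o_{v_{i-1}v_i}$ to $v_{i-1}$ and $v_i$, and put $W=\{v_i,\dots,v_r\}$. The origin $o_{v_r}$ and the origins of the edges of $P$ inside $W$ have total inflow $|W|-1/4$. Let $\varepsilon_1$ be the sum of the terms of \eqref{eq:deficit} that belong to these origins, their feeders, and the exits of $W$. These exits discharge at most $|W|$, so mass balance gives
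\[
|W|-1/4-\varepsilon_1+\fout_b\le|W| .
\]
Let $\varepsilon_2$ be the sum of the terms that belong to $o_{v_{i-1}v_i}$, $a$, and $b$. Then $\fout_a+\fout_b=1-\varepsilon_2$ and $\varepsilon_1+\varepsilon_2\le1/12$. It follows that
\[
\fin_a\ge\fout_a\ge3/4-\varepsilon_1-\varepsilon_2\ge2/3
\]
and $\fout_b\le\fin_b\le1-\fin_a\le1/3$. Thus the local state of the $i$th edge leans to $v_{i-1}$, for every $i$. The exit densities along $P$ then satisfy (b), a contradiction. This proves \eqref{eq:loss}.

Lemma~\ref{lem:compare}(i) now gives the first assertion. If the policy is fully admitting, \eqref{eq:loss} shows that the total mass grows at rate at least $1/12$ along the solution from $\zerobf$. The buffers hold $|\E|$ in total, so $\kappa(\rho^\circ)\le\kappa(\zerobf)\le12|\E|$.

\smallskip
\emph{Part (ii).} Put $x_e=\rho_e/B_e$. For a non-destination node $v$, let $y_v=\min_{j\in\E_v^+}x_j$, and define $z_v$ by
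\[
n\sum\nolimits_{j\in\E_v^+}(z_v-x_j)^+=1 .
\]
Then $z_v\le y_v+1/n$, and $z_v$ is nondecreasing and $1$-Lipschitz in each $x_j$. For a link $e$ entering $v$, set
\[
f_{e\to j}=nC_e\,(\min\{x_e,z_v\}-x_j)^+ ,
\]
so that $\fout_e=C_e\min\{1,n\sum_j(x_e-x_j)^+\}$. For $e=e_o$, use the same formula with $\lambda_o$ and $1$ in place of $C_e$ and $x_e$. For a link entering a destination $d$, set $\fout_e=C_e\min\{1,nx_e\}$, and put $y_d=0$. These formulas define a regular monotone policy of gain at most $n$.

Consider a link $e=(u,v)$ at an equilibrium. If it is unsaturated, then $y_u\le x_e<y_v+1/n$. If its flow is positive, then $y_v<x_e<z_u\le y_u+1/n$. So $y$ drops by less than $1/n$ at each step of an augmenting path. Such a path has at most $n-1$ steps and ends at $y_d=0$, so its origin has $y_o<1-1/n$. But an origin that turns flow away has $n(1-y_o)<1$. Hence there is no augmenting path, and Lemma~\ref{lem:compare}(ii) applies. \qed

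\subsection{Proof of Proposition \ref{prop:nonmono}}

Write $x_v$ for the density of the exit of junction $v$. Put
\begin{gather*}
\theta(\alpha)=\min\{\alpha,1-\alpha\},\qquad h(x)=(7+2x)/4,\\
\psi_o(Y)=\min\{2,\lambda_o/Y\},\qquad\psi_o(0)=2 .
\end{gather*}
Each exit discharges $\min\{2x_v,1\}$. For a feeder $a=(o,v)$, let
\begin{align*}
\fin_a&=\theta(\rho_a)\,\psi_o\Big(\sum\nolimits_{b\in\E_o^+}\theta(\rho_b)\Big),\\
\fout_a&=\min\{\rho_a,1/2\}\,\min\{h(x_v),4(1-x_v)\}.
\end{align*}
All partial derivatives are at most $2$ in absolute value, the constraints of Definition~\ref{def:policy} hold, and full links receive nothing. So the policy is regular, with gain at most $2$. It is not monotone: at low densities, a feeder sends more when its exit is fuller.

\emph{1) An invariant region.} Let $y_v$ be the total density of the feeders into $v$, and $Y_o$ that of the feeders out of $o$. The initial state lies in the polytope
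\[
\mc P=\{\rho\ge\zerobf:\ x_v\le\tfrac12,\ y_v\le\tfrac14+\tfrac12x_v\ \text{for all }v\}.
\]
In $\mc P$ all densities are at most $1/2$, and the dynamics read
\[
\dot\rho_a=\rho_a\big(\psi_o(Y_o)-h(x_v)\big),\qquad\dot x_v=y_vh(x_v)-2x_v .
\]
On the face $x_v=1/2$ we have $\dot x_v=2y_v-1\le0$. On the face $y_v=1/4+x_v/2$, put $s=1/2-x_v$. Then $y_v=(1-s)/2$ and $h(x_v)=2-s/2$, so
\[
\dot y_v\le\frac{y_vs}2\le\frac s4\le\frac{3s+s^2}8=\frac{\dot x_v}2 .
\]
The vector field does not point outward on the coordinate faces either. It is Lipschitz, so $\mc P$ is invariant. The feeder densities stay positive, because $\dot\rho_a\ge-2\rho_a$.

\emph{2) A reference state.} Among all $\xi\ge\zerobf$ with $\sum_{a\in\E_o^+}\xi_a=\lambda_o$ for every $o$, choose one that minimizes $\sum_vw_v^2$. Here the load $w_v$ is the sum of $\xi_a$ over the feeders into $v$. By minimality, each origin uses only the least loaded of its junctions.

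Let $W$ be the set of junctions of maximum load. An origin that sends flow into $W$ has all its feeders ending in $W$. These origins and $W$ thus form a cut of capacity $|W|$ and inflow $|W|\max_vw_v$. Strict feasibility gives $\max_vw_v<1$.

Define $x_v^*=w_v/2$ and $h_v^*=h(x_v^*)<2$. For $a=(o,v)$, put $\rho_a^*=\xi_a/h_v^*$. Let $\psi_o^*$ be the least $h_v^*$ among the junctions fed by $o$. Then
\begin{equation}\label{eq:kkt}
\psi_o^*\le h_v^*,\qquad\rho_a^*(\psi_o^*-h_v^*)=0 .
\end{equation}
The corresponding totals satisfy $Y_o^*=\lambda_o/\psi_o^*>\lambda_o/2$, so $\psi_o(Y_o^*)=\psi_o^*$. Also $y_v^*=q(x_v^*)$, where $q(x)=2x/h(x)$ is strictly increasing.

\emph{3) Convergence.} Consider
\[
V=\sum_a(\rho_a-\rho_a^*\ln\rho_a)+\sum_v\int_{x_v^*}^{x_v}\Big(1-\frac{h_v^*}{h(s)}\Big)ds ,
\]
where $a$ ranges over the feeders. It is nonnegative along the solution. Abbreviating $\psi_o=\psi_o(Y_o)$ and $h_v=h(x_v)$,
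\[
\dot V=\!\sum_{a=(o,v)}\!(\rho_a-\rho_a^*)(\psi_o-h_v)+\sum_v(h_v-h_v^*)(y_v-q(x_v)).
\]
Write $\psi_o-h_v=(\psi_o-\psi_o^*)-(h_v-h_v^*)+(\psi_o^*-h_v^*)$. By \eqref{eq:kkt}, the last of these terms contributes a nonpositive amount. Therefore $\dot V\le-D$, where
\begin{align*}
D={}&\sum\nolimits_o(Y_o-Y_o^*)(\psi_o^*-\psi_o)\\
&+\sum\nolimits_v(h_v-h_v^*)\big(q(x_v)-q(x_v^*)\big).
\end{align*}
Every term of $D$ is nonnegative. The term of $o$ vanishes only at $Y_o=Y_o^*$, because $\psi_o^*<2$. Along the solution, $D$ is integrable and Lipschitz in time, so it tends to zero. Hence $Y_o\to Y_o^*>\lambda_o/2$, and the admitted rate $\min\{2Y_o,\lambda_o\}$ eventually equals $\lambda_o$. \qed

\subsection{Proof of Proposition \ref{prop:fail}}

Solutions preserve order, and the flow out of $o$ is nonincreasing in the state. As in Lemma~\ref{lem:compare}, the solutions from the empty and the full state converge to equilibria. The throughput from any initial state is at most that of the first equilibrium and at least that of the second.

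For (i), take $H$ as in Theorem~\ref{th:climb}. For a path $P=(v_0,\dots,v_r)$ with $r\ge1$, let all links fail except $(o,v_r)$, $(v_0,d)$, and the two links of each edge of $P$. The remaining min-cut capacity is $1$. In the equilibrium reached from the empty state, the same net flow $\mu_P$ crosses every edge of $P$ towards $v_0$ and enters $d$. Let $\mu=\min_P\mu_P$, which we may assume to be positive.

For adjacent $u,v$, put $J_{uv}(x,y)=f_{vu}(y,x)-f_{uv}(x,y)$ and $S_{uv}=\{(x,y):J_{uv}(x,y)\ge\mu\}$. The equilibria above give condition (b) of Lemma~\ref{lem:sets}. If $(x,y)\in S_{uv}$ and $(y',x')\in S_{vu}$, then
\begin{align*}
2\mu&\le J_{uv}(x,y)-J_{uv}(x',y')\\
&\le2K\big((x'-x)^++(y-y')^+\big).
\end{align*}
So (a) holds with $\delta=\mu/(2K)$. Hence $\mu\le2K/(c_0N)$, and a minimizing path gives the required failures.

For (ii), consider any equilibrium. The $N+2$ values $x_v$, including $x_o=1$ and $x_d=0$, leave a gap of length at least $1/(N+1)$ in $[0,1]$. The nodes above the gap form a cut that contains $o$. No flow enters this cut, and every surviving link that leaves it carries at least $\min\{1,K/(N+1)\}$. \qed

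\section{Conclusion}\label{sec:conclusion}

The throughput guarantee of monotone distributed routing cannot be obtained with a gain independent of the network size. The worst-case gain is linear, even for policies designed for a bounded-degree network with routes of two links. On two-layer networks started from small positive densities, dropping monotonicity reduces the gain to $2$.

Our constants are small, and we have not tried to optimize them. The hard networks are built from expanders, and the gain needed on planar networks remains open. The lower bound uses the information structure of \cite{CLS}, in which merging links do not observe each other. We do not know whether it survives when they do, or whether non-monotone policies of constant gain can achieve full throughput beyond two-layer networks.

\end{document}
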